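# Sharp uniform central limit theorems for regenerative Markov chains with finite mean return time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical process of a positive recurrent Markov chain with an atom. The index class is countable, has an integrable envelope, and has uniform entropy $O(\varepsilon^{-r})$ for some $r<2$. No moment of the return time beyond the first is assumed. Let $H$ be the supremum over the class of the absolute centered sum along one regeneration block. For a class of VC type whose centered block sums are bounded in $L^p$ for some $p>2$, we prove that the uniform central limit theorem holds if and only if $t^2\mathbb P(H>t)\to0$. Without these moments, Alexander's i.i.d. criterion for VC classes remains valid if $\mathbb P(H>t)=O(1/(t^2\log t))$, and under no weaker tail bound. For the empirical distribution function in any dimension, bounded block moments of order $p>3$ suffice and those of order $p<3$ do not. For general classes we give an entropy condition that is exact in the worst case. It yields a Bernstein inequality when the centered partial sums within a block have exponential moments. For bounded classes the limit theorems extend to positive Harris chains on standard Borel spaces.

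*2020 Mathematics Subject Classification.* 60F17, 60J05, 60E15.

*Key words and phrases.* Regenerative Markov chain, uniform entropy, Donsker class, Bernstein inequality.

## 1. Introduction

Many statistical procedures are analysed by controlling an empirical mean uniformly over a class of functions. For independent data, a finite uniform entropy integral and a square integrable envelope give both a maximal inequality and a uniform central limit theorem (CLT); see van der Vaart and Wellner (1996). For Vapnik–Chervonenkis (VC) classes, Alexander (1987) found the exact criterion. The uniform CLT holds if and only if the Gaussian limit exists and the envelope has tail $o(t^{-2})$.

For a single function of a regenerative Markov chain, the exact criterion is also known: the centered sum over one block must have finite variance (Chen, 1999; Glynn and Whitt, 2002). The return time only needs a finite mean, so the chain may mix arbitrarily slowly.

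The uniform entropy theory asks for much more. Levental (1988) and Bertail and Portier (2019) bound the sum over a block by the length of the block. Arcones and Yu (1994) and Rio (1998) impose mixing rates. To reach the rate $\sqrt n$, these approaches need at least a second moment of the return time.

Bertail and Ciołek (2019, Remark 3.5) point out that their Bernstein inequality for one function needs only the first moment, because its hypotheses concern centered sums. They then turn to classes with bounded uniform entropy. There, however, their constants involve an exponential moment of the envelope summed over a block. For a constant envelope this is again the return time. We ask what uniform entropy implies when only the centered block sums are controlled.

Let $H$ be the supremum over the class of the absolute centered sum along a block, and let $T$ be the sum of the envelope along the same block. We consider chains with an atom and finite mean return time, and countable classes with an integrable envelope. Our results are the following.

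1. For a class of VC type whose centered block sums are bounded in $L^p$, $p>2$, the uniform CLT is equivalent to $t^2\mathbb P(H>t)\to0$. Moments of order $2+o(1)$ are not enough.
2. Alexander's criterion is false for Markov chains, even in VC dimension one and with $\mathbb EH^2<\infty$. It is true for classes of VC type when $\mathbb P(H>t)=O(1/(t^2\log t))$, and this bound cannot be weakened. For entropy exponents below two we locate the corresponding threshold up to the distinction between $o$ and $O$.
3. For the empirical distribution function in $\mathbb R^d$, no hypothesis on $H$ is needed. Bounded centered block moments of some order $p>3$ suffice, and $p=3$ suffices when $d=1$. No $p<3$ does.
4. For entropy exponents below two, an explicit functional of the law of $(H,T)$ bounds the expected supremum, and its finiteness implies the uniform CLT. For bounded classes no weaker condition on that law does. Under exponential moments for centered partial block sums, we deduce a Bernstein inequality with the asymptotic variance.

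Section 2 fixes the notation and recalls the i.i.d. tools. Section 3 contains the main results and ends with the Harris recurrent case. Two auxiliary proofs and all the counterexamples are in the Appendix.

## 2. Preliminaries

Let $X=(X_n)_{n\ge0}$ be a Markov chain on a countably generated space $(E,\mathcal E)$, with kernel $\Pi$ and initial law $\nu$. An atom is a set $A$ on which $\Pi(x,\cdot)$ does not depend on $x$. Let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the positive times of visit to $A$. We call $X$ *regenerative* if it has an atom with
$$\mathbb P_\nu(\tau_A<\infty)=1,\qquad \alpha=\mathbb E_A\tau_A<\infty .$$
This is assumed until Section 3.3. The blocks $B_j=(X_{\tau_A(j)+1},\dots,X_{\tau_A(j+1)})$, $j\ge1$, are i.i.d. and independent of $\tau_A$. We write $B$ for a generic block, $\ell(B)$ for its length, and $f(B)$ for the sum of $f$ along it. The invariant law $\mu$ satisfies $\mathbb Ef(B)=\alpha\mu(f)$.

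Throughout, $\mathcal F$ is a countable class of measurable functions with $\mu(f)=0$. It has a finite measurable envelope $F$ with $\mu(F)<\infty$. We write $\|\cdot\|$ for the supremum norm over $\mathcal F$, and put
$$S_n(f)=\sum_{i=1}^nf(X_i),\qquad Z_n(f)=\sum_{j=1}^nf(B_j),\qquad H=\sup_{f\in\mathcal F}|f(B)|,\qquad T=F(B).$$
The values of $H$ and $T$ on $B_j$ are $H_j$ and $T_j$. Note that $H\le T$ and $\mathbb ET<\infty$. When $F\equiv1$, $T$ is the return time.

The *uniform CLT* holds if $n^{-1/2}S_n$ converges weakly in $\ell^\infty(\mathcal F)$, under $\mathbb P_\nu$, to a tight centered Gaussian element. We also regard $\mathcal F$ as a class of functions of a block. The word *Donsker* always refers to independent copies of $B$. The following reduction is of a classical kind and is proved in the Appendix.

**Proposition 2.1.** *The uniform CLT holds if and only if $\mathcal F$ is Donsker. The limit covariance is then $\alpha^{-1}\mathbb Ef(B)g(B)$.*

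By Lemma 2.3.9 of van der Vaart and Wellner (1996), the uniform CLT therefore implies $\sup_nn^{-1/2}\mathbb E\|Z_n\|<\infty$ and the two conditions of Alexander's criterion:

- **(G)** Each $f(B)$ is square integrable, and there is a tight centered Gaussian element $\Gamma$ of $\ell^\infty(\mathcal F)$ with covariance $\mathbb Ef(B)g(B)$.
- **(W)** $t^2\,\mathbb P(H>t)\to0$ as $t\to\infty$.

Let $(\zeta_j)$ be independent random signs, independent of the blocks. For a class $\mathcal G$ of functions of a block and a set $D$ of blocks, put
$$R_n(\mathcal G)=\frac1{\sqrt n}\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{j=1}^n\zeta_jg(B_j)\Big|,\qquad \mathcal G_D=\{g\mathbb 1_D:g\in\mathcal G\}.$$
Let $\rho(f,g)=\|f(B)-g(B)\|_2$ and $\mathcal F^\delta=\{f-g:f,g\in\mathcal F,\ \rho(f,g)\le\delta\}$. If every $f(B)$ is square integrable, each of the following standard conditions implies that $\mathcal F$ is Donsker (van der Vaart and Wellner, 1996, Sections 1.5 and 2.3):

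- **(D1)** $\mathcal F$ is totally bounded for $\rho$, and $\lim_{\delta\to0}\limsup_nR_n(\mathcal F^\delta)=0$.
- **(D2)** For every $\eta>0$ there is $D$ such that $\mathcal F_D$ is Donsker and $\limsup_nR_n(\mathcal F_{D^c})\le\eta$.

**Definition 2.2.** The covering number $N(\varepsilon,\mathcal G,d)$ is the least number of closed $d$-balls of radius $\varepsilon$ that cover $\mathcal G$. The centers need not belong to $\mathcal G$. For a finitely supported measure $Q$, we write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and $N(\varepsilon,\mathcal G,Q)$ for the corresponding covering number.

We recall three results on countable classes of functions of independent variables.

**Theorem 2.3** (Koltchinskii, Pollard; see van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1). *Let $\mathcal G$ have a square integrable envelope $G$, and suppose that*
$$J=\int_0^1\sup_Q\sqrt{1+\log N(\delta\|G\|_Q,\mathcal G,Q)}\,d\delta<\infty .$$
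*Then $\mathcal G$ is Donsker and $R_n(\mathcal G)\le CJ\|G\|_2$, with $C$ universal.*

**Theorem 2.4** (Giné and Guillou, 2001). *Let $0<s\le U\le V$ and $v\ge1$. Suppose that $|g|\le U$ and $\mathbb Eg(B)^2\le s^2$ on $\mathcal G$. Suppose also that $N(\delta,\mathcal G,Q)\le(V/\delta)^v$ for all $\delta\le U$ and all finitely supported probabilities $Q$. Then, with $C$ universal,*
$$R_n(\mathcal G)\le C\Big(s\sqrt{v\log(5V/s)}+\frac{vU\log(5V/s)}{\sqrt n}\Big).$$

**Theorem 2.5** (Adamczak, 2008, Theorem 4). *Let $Y_1,\dots,Y_k$ be independent, with $\mathbb Eg(Y_j)=0$ for all $g$ and $j$. Put $Z=\sup_g|\sum_jg(Y_j)|$ and $s^2=\sup_g\sum_j\mathbb Eg(Y_j)^2$. Suppose that the Orlicz norm $U=\|\max_j\sup_g|g(Y_j)|\|_{\psi_1}$ is finite. Then for $\eta,t>0$,*
$$\mathbb P(Z\ge2\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2(1+\eta)s^2}\Big)+3\exp\Big(-\frac t{C_\eta U}\Big).$$

We also use symmetrization, the contraction principle, Dudley's entropy bound and the Sudakov–Fernique comparison, as given in Ledoux and Talagrand (1991). Under (G), continuity of $\Gamma$ and Sudakov's minoration give, as $\delta\to0$,
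$$\omega(\delta):=\mathbb E\sup_{\rho(f,g)\le\delta}|\Gamma(f)-\Gamma(g)|\to0,\qquad \delta^2\log N(\delta,\mathcal F,\rho)\to0. \tag{2.1}$$
The letter $C$ denotes constants that may change from line to line and never depend on $n$.

## 3. Maximal inequalities and uniform limit theorems under centered block conditions

Each result uses some of the following conditions.

- **A1.** (Uniform entropy) For $0<\varepsilon\le1$,
$$\sup_Q\log N(\varepsilon\|F\|_Q,\mathcal F,Q)\le h(\varepsilon).$$
Here $h$ is continuous and nonincreasing, and $h(\varepsilon)\ge\log(e/\varepsilon)$. Moreover there are $c_0\ge1$ and $0<r<2$ such that $h(\delta\varepsilon)\le c_0\delta^{-r}h(\varepsilon)$ for all $\delta,\varepsilon\in(0,1]$.
- **A1′.** (VC type) A1 holds with $h(\varepsilon)=v\log(e/\varepsilon)$ for some $v\ge1$.
- **A2.** (Block moments, function by function) $M_p=\sup_{f\in\mathcal F}\|f(B)\|_p<\infty$ for some $p>2$.
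- **A3.** (Block tails) There are numbers $0<x_n\le y_n$ such that $x_n/\sqrt n$ decreases to $0$, and $\mathbb P(H>x_n)\le1/n$ and $\mathbb P(T>y_n)\le1/n$ for all $n\ge1$.
- **A4.** (Exponential moments of centered sums) For some $M>0$, the variable $H^*=\max_{k\le\tau_A}\|S_k\|$ satisfies $\mathbb E_Ae^{H^*/M}\le2$ and $\mathbb E_\nu e^{H^*/M}\le2$.

Centering a class replaces $F$ by $F+\mu(F)$ and multiplies $h$ by at most a constant. The centered indicators of a VC class of sets satisfy A1′ with $F\equiv1$.

Under A1, put $\Lambda=h(H/T)$ on $\{H>0\}$, and define
$$D_m=\{H>0,\ 2^m\le\Lambda<2^{m+1}\},\qquad I=\sum_{m\ge0}2^{m/2}\,\|H\mathbb 1_{D_m}\|_2 .$$
The ratio $H/T$ measures the cancellation inside a block. To resolve a block sum of size $H$, one must know $f$ to relative precision $H/T$. The entropy at that precision is $\Lambda$.

**Remarks 3.1.** We first relate these conditions to earlier work.

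1. On $D_m$ we have $H\le C2^{-m/r}T$, so $\mathbb ET^2<\infty$ implies $I<\infty$. Using $T$ as the envelope of the block sums is the method of Levental (1988) and Bertail and Portier (2019). In our setting $T$ is only integrable.
2. The uniform CLTs of Doukhan, Massart and Rio (1995) and Rio (1998) require summable $\beta$-mixing coefficients. For an aperiodic chain with an atom this means $\mathbb E_A\tau_A^2<\infty$ (see Chen, 1999). Levental and Rio allow any finite entropy integral, which is slightly more general than A1. Dedecker et al. (2026) assume bracketing entropy and geometric strong mixing.
3. Levental (1990) obtained a necessary and sufficient condition for the class of all subsets of a countable state space. We know of no earlier one for general classes of VC type.
4. The inequalities for suprema in Adamczak (2008) and Adamczak and Bednorz (2015) concern geometrically ergodic chains. Recent work on Gaussian approximation (Choi and Ciołek, 2025) and on data-dependent bounds (Jerison, 2026; Banerjee and Alquier, 2026) treats other questions.
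5. Combining (G) with entropy estimates is an idea from the i.i.d. theory of Giné and Zinn (1984), Alexander (1987) and Andersen et al. (1988). Alexander's theorem itself does not apply, since block sums do not inherit the VC property.

For a constant envelope, the next lemma appears in Bertail and Portier (2019), following Levental (1988).

**Lemma 3.2.** *Under A1, $\log N(\varepsilon\|T\|_{Q'},\mathcal F,Q')\le h(\varepsilon)$ for every $\varepsilon\in(0,1]$ and every finitely supported measure $Q'$ on blocks.*

*Proof.* Let $Q=\sum_bQ'(b)F(b)\sum_{x\in b,\,F(x)>0}\delta_x/F(x)$, where states are counted with multiplicity. Then $\|F\|_Q=\|T\|_{Q'}$. If $g$ vanishes on $\{F=0\}$, the Cauchy–Schwarz inequality gives $\|g\|_{Q'}\le\|g\|_Q$. So a cover in $L^2(Q)$, with centers set to zero on $\{F=0\}$, gives a cover in $L^2(Q')$. ∎

**Theorem 3.3.**

*(a) Under A1, $R_n(\mathcal F)\le CI$ for all $n$, where $C$ depends only on $c_0$ and $r$. If $I<\infty$, the uniform CLT holds.*

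*(b) Let $h$ be as in A1. Let $0\le H_0\le T_0$ be random variables, with $T_0$ integrable and taking positive integer values. Suppose that $I=\infty$ when computed from $(H_0,T_0)$. Then there are a regenerative chain and a class satisfying A1 with $F\equiv1$, such that $(H,T)$ has the law of $(H_0,T_0)$ and the uniform CLT fails.*

*Remark 3.4.* Since $\mathbb ET<\infty$, moments of $H$ alone often give $I<\infty$. By the Cauchy–Schwarz inequality, $I^2\le C_\eta\mathbb E[H^2\Lambda\log^{1+\eta}(2\Lambda)]$ for every $\eta>0$.

Under A1′, the integrand is at most $CT$ on $\{T/H>H^2\}$. It is therefore enough that
$$\mathbb E\big[H^2\log(e+H)\,(\log\log(e^e+H))^{1+\eta}\big]<\infty .$$

If $h(\varepsilon)=c\varepsilon^{-r}$ and $r<r'<1$, then $I^2\le C\,\mathbb E[H^{2-r'}T^{r'}]$. By Hölder's inequality it is enough that $\mathbb EH^p<\infty$ for some $p>(2-r)/(1-r)$.

For $1<r<2$, apply (b) with $H_0=1$ and $\mathbb ET_0^r=\infty$. Thus a finite uniform entropy integral does not imply the uniform CLT even when all block sums are bounded by one.

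*Proof of Theorem 3.3(a).* Let $D$ be a nonempty measurable subset of $D_0\cup\dots\cup D_m$. Let $\varepsilon_m>0$ be the smallest $\varepsilon$ with $h(\varepsilon)\le2^{m+1}$. On $D$ we have $H\ge\varepsilon_mT$, so Lemma 3.2 gives
$$\log N(\delta\|H\mathbb 1_D\|_{Q'},\mathcal F_D,Q')\le h(\delta\varepsilon_m)\le c_0\delta^{-r}2^{m+1}.$$
We may assume $I<\infty$, and then $\|H\|_2\le I$. By Theorem 2.3, $\mathcal F_D$ is Donsker and $R_n(\mathcal F_D)\le C2^{m/2}\|H\mathbb 1_D\|_2$. Taking $D=D_m$ and summing over $m$ gives the inequality. Taking $D=D_0\cup\dots\cup D_m$ with $m$ large, and summing over the remaining sets, gives (D2). ∎

Part (b) is proved in the Appendix. We next deduce a uniform Bernstein inequality in which only centered sums need exponential moments. Put $\sigma^2=\alpha^{-1}\sup_f\mathbb Ef(B)^2$.

**Theorem 3.5.** *Assume A1, A4 and $I<\infty$, and let $0<\delta<1$. For all $n\ge1$ and $x>0$,*
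$$\mathbb P_\nu\big(\|S_n\|\ge CI\sqrt{n/\alpha}+x\big)\le\exp\Big(-\frac{x^2}{2(1+\delta)n\sigma^2}\Big)+C_\delta\exp\Big(-\frac{x}{C_\delta M\log(2n)}\Big)+e^{-cn}.$$
*Here $C$ depends only on $c_0$ and $r$, $C_\delta$ only on $\delta$, and $c>0$ only on $\delta$ and the law of $\ell(B)$. The condition $I<\infty$ follows from A4 under A1′, and also when $h$ is a multiple of $\varepsilon^{-r}$ with $r<1$.*

*Proof.* Choose $\eta\in(0,1)$ with $(1+\eta)^2\le(1+\delta)(1-\eta)^2$, and let $k=\lfloor(1+\eta)n/\alpha\rfloor$. The probability that $k+1$ blocks are completed by time $n$ is at most $e^{\lambda n}(\mathbb Ee^{-\lambda\ell(B)})^{(1+\eta)n/\alpha}$ for every $\lambda>0$. Since $\log\mathbb Ee^{-\lambda\ell(B)}=-\lambda\alpha+o(\lambda)$, a small $\lambda$ makes this at most $e^{-cn}$.

Outside this event, $\|S_n\|$ is at most $Z^*=\max_{j\le k}\|Z_j\|$ plus the norms of the two incomplete blocks. The variable $Z^*$ is a supremum, indexed by pairs $(f,j)$, of sums of functions of the independent variables $(i,B_i)$. Symmetrization and Lévy's inequality give $\mathbb EZ^*\le4\sqrt kR_k(\mathcal F)\le CI\sqrt{n/\alpha}$. Apply Theorem 2.5 with $t=(1-\eta)x$, $s^2\le(1+\eta)n\sigma^2$ and $U\le CM\log(2n)$.

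The last incomplete block has at most $n$ possible starting times. By A4, the probability that one of the two incomplete blocks has norm above $\eta x/2$ is at most $(2n+2)e^{-\eta x/(2M)}$. We conclude with $\min(1,Ke^{-y})\le e^{1-y/\log K}$, valid for $K\ge e$. The last assertion follows from Remark 3.4. ∎

*Example 3.6.* Rotate a point of the circle by the golden ratio, and redraw it uniformly at the times of a renewal process with any finite mean. The position and the residual time form a regenerative chain. For the centered indicators of arcs, the classical discrepancy bound gives $H^*\le C\log(2\tau_A)$ (Kuipers and Niederreiter, 1974). Theorems 3.3(a) and 3.5 thus apply to the chain started from the atom, even if $\tau_A$ has no moment of order greater than one.

### 3.1. Necessary and sufficient conditions under uniform entropy

We now ask when the necessary conditions (G) and (W) are sufficient.

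**Theorem 3.7.** *Assume A1′.*

*(a) Under A2, the uniform CLT holds if and only if (W) holds. Whether or not (W) holds,*
$$\tfrac12\,\mathbb E\max_{j\le n}H_j\le\mathbb E\|Z_n\|\le C\Big(M_p\sqrt n+\mathbb E\max_{j\le n}H_j\Big),$$
*where $C$ depends only on $v$, $p$ and $\mathbb ET/M_p$.*

*(b) If $\mathbb P(H>t)=O(1/(t^2\log t))$, the uniform CLT holds if and only if (G) holds.*

**Theorem 3.8.** *Assume A1, A3 and*
$$x_n^2\,h(x_n/y_n)=o(n). \tag{3.1}$$
*Then the uniform CLT holds if and only if (G) holds.*

If $t^2\mathbb P(T>t)\to0$, one can take $x_n=y_n$, and (3.1) is automatic. For blocks of length one this recovers the sufficiency part of Alexander's theorem for countable classes. In general the additional hypotheses cannot be relaxed.

**Theorem 3.9.** *In each case below there are a regenerative chain on a countable space and a class with envelope $F\equiv1$ for which (G) holds and $\mathbb EH^2<\infty$, but the uniform CLT fails.*

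*(a) Let $\Psi\ge0$ satisfy $\Psi(0)=0$ and $\Psi(t)=t^{2+o(1)}$ as $t\to\infty$. The class can consist of the centered indicators of a family of VC dimension one, with $\sup_f\mathbb E\Psi(|f(B)|)\le1$.*

*(b) Let $\psi>0$ be nonincreasing, with $\limsup_{t\to\infty}\psi(t)\,t^2\log t=\infty$. The class can be of the same kind, with $\mathbb P(H>t)\le\psi(t)$ for all $t>0$.*

*(c) Let $h$ be as in A1. Let $0<x_n\le y_n$ be nondecreasing, with $x_n/\sqrt n\downarrow0$, $y_n\in\mathbb N$, $y_n=o(n)$ and $\limsup_n x_n^2h(x_n/y_n)/n=\infty$. The example can satisfy A1 and A3 with these data.*

For general $h$, we do not decide the case where $x_n^2h(x_n/y_n)/n$ is bounded but does not tend to zero.

The proof of Theorem 3.7 rests on the fact that no function of a class of VC type can be exceptionally large on many blocks. The following lemma and Theorem 3.9 are proved in the Appendix.

**Lemma 3.10.** *Assume A1′. Let $b,t\ge1$, let $T\le t$ on a set $D$ of blocks, and let $\mathcal G$ be a subset of $\mathcal F_D$ or of $\mathcal F_D-\mathcal F_D$. Suppose that $\mathbb P(|g(B)|>b/3)\le\pi$ for all $g\in\mathcal G$, where $\pi>0$. Let $k\ge3en\pi$ be an integer and put $m=\lceil k/\pi\rceil$. Then*
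$$\mathbb P\big(\exists g\in\mathcal G:\ \#\{j\le n:|g(B_j)|>b\}\ge k\big)\le2\,(6et\sqrt m)^{2v}\Big(\frac{3en\pi}k\Big)^k .$$

*Proof of Theorem 3.7(a).* The necessity of (W) was noted in Section 2. Conditionally on the blocks, Jensen's inequality gives $\max_jH_j\le\mathbb E_\zeta\|\sum_j\zeta_jf(B_j)\|$. The lower bound follows by symmetrization.

For the remaining assertions, the case $M_p=0$ is trivial, so we normalize $M_p=1$. Fix $\beta\in(1/p,1/2)$ and put
$$K=\max(1,\mathbb ET),\qquad t=2Kn,\qquad b=n^\beta .$$
Let $[u]_b$ be the projection of $u$ onto $[-b,b]$. We split
$$f(B)=f(B)\mathbb 1_{\{T>t\}}+\big(f(B)-[f(B)]_b\big)\mathbb 1_{\{T\le t\}}+[f(B)]_b\mathbb 1_{\{T\le t\}} .$$

*First term.* We have $\mathbb P(T>t)\le1/(2n)$. On considering the events where exactly one $T_j$ exceeds $t$, we get
$$\mathbb E\max_{j\le n}H_j\ge n\,\mathbb E[H;T>t]\,\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac n2\,\mathbb E[H;T>t].$$
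So the expected supremum of the sum of the absolute values of the first term over $n$ blocks is at most $2\mathbb E\max_jH_j$.

*Second term.* Apply Lemma 3.10 with $D=\{T\le t\}$, $\pi=(3/b)^p$ and a fixed integer $k$ such that
$$k\ge3^{p+1}e,\qquad k(\beta p-1)\ge v(p+2)+2 .$$
Then $m\le kn^p$, and the probability in the lemma is at most $Cn^{-2}$. Outside that event, for every $f$ the second term is nonzero on fewer than $k$ blocks. Its absolute value never exceeds $\min(H,t)$. So the expected supremum of the sum of its absolute values is at most $k\,\mathbb E\max_jH_j+C$.

*Third term.* Let $E_0=\{T\le2\}$ and $E_i=\{2^i<T\le2^{i+1}\}$ for $i\ge1$. By Markov's and Hölder's inequalities,
$$\|f(B)\mathbb 1_{E_i}\|_2\le s_i:=\min(1,K2^{-i})^{1/2-1/p}.$$
The map $u\mapsto[u]_b$ is a contraction. By Lemma 3.2, the third term restricted to $E_i$ therefore satisfies the hypotheses of Theorem 2.4 with $s=s_i$, $U=\min(b,2^{i+1})$ and $V=e2^{i+1}$. Its Rademacher average $R_n$ is at most
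$$C\big(s_i\sqrt{i+1}+(i+1)b/\sqrt n\big).$$
Only indices $i\le\log_2t$ occur.

Adding the three estimates, we obtain for every $i_0\ge0$
$$R_n\big(\mathcal F_{\bigcup_{i\ge i_0}E_i}\big)\le C\sum_{i\ge i_0}s_i\sqrt{i+1}+\frac C{\sqrt n}\Big(n^\beta\log^2(2n)+\mathbb E\max_{j\le n}H_j\Big). \tag{3.2}$$
The series converges, and $i_0=0$ gives the upper bound of the theorem.

Under (W), for each $\eta>0$,
$$\mathbb E\max_{j\le n}H_j\le\eta\sqrt n+n\int_{\eta\sqrt n}^\infty\mathbb P(H>u)\,du=\eta\sqrt n+o(\sqrt n).$$
Hence the last term of (3.2) tends to zero. The class $\mathcal F_{\{T\le2^{i_0}\}}$ is Donsker by Lemma 3.2 and Theorem 2.3. Thus (D2) holds. ∎

*Proof of Theorem 3.8.* Assume (G). We verify (D1). Total boundedness follows from (2.1).

*Step 1: levels.* For $i\ge0$ put
$$q_i=x_{2^i},\qquad a_i=2^{-i/2}q_i,\qquad \kappa_i=a_i^2\,h(q_i/y_{2^i}),\qquad z_i=\sqrt n\,2^{-i}q_i .$$
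By (3.1), $\kappa_i\to0$. Up to and including (3.6), we use only that $(\kappa_i)$ is bounded. Since $a_i$ is nonincreasing, $z_{i+1}\le z_i/\sqrt2$.

Assign each block to the first $i$ such that $H\le q_i$ and $T\le y_{2^i}$, and let $E_i$ be the set of blocks assigned to $i$. By A3, almost every block is assigned, and $\mathbb P(B\in E_i)\le4\cdot2^{-i}$.

On $\mathcal G=\mathcal F-\mathcal F$ define
$$\hat d_i(g,g')^2=\frac1n\sum_{j\le n}(g-g')(B_j)^2\,\mathbb 1_{E_i}(B_j),\qquad d_i^2=\mathbb E\hat d_i^2,\qquad \hat a_i^2=\frac{q_i^2}n\sum_{j\le n}\mathbb 1_{E_i}(B_j).$$
Then $\mathbb E\hat a_i^2\le4a_i^2$, and $\mathcal G$ lies in the $\hat d_i$-ball of radius $2\hat a_i$ around $0$. Apply Lemma 3.2 to the empirical measure restricted to $E_i$, and use the regularity of $h$. This gives $\log N(u,\mathcal G,\hat d_i)\le C\kappa_ia_i^{-2}(\hat a_i/u)^r$ for all $u>0$. Hence
$$\int_0^w\sqrt{\log N(u,\mathcal G,\hat d_i)}\,du\le C\sqrt{\kappa_i}\;a_i^{-1}\hat a_i^{r/2}w^{1-r/2}. \tag{3.3}$$
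Dudley's bound and the triangle inequality give, respectively,
$$R_n(\mathcal G_{E_i})\le C\sqrt{\kappa_i},\qquad R_n(\mathcal G_{E_i})\le8z_i . \tag{3.4}$$
Let $\Delta_i=\sup_{g,g'}|\hat d_i(g,g')^2-d_i(g,g')^2|$. On $E_i$ we have $|(g-g')(B)|\le4q_i$. Symmetrization, contraction and (3.4) yield
$$\mathbb E\Delta_i\le Cq_i/\sqrt n=Ca_i^2/z_i . \tag{3.5}$$

*Step 2: Gaussian comparison.* Fix $L>1$ and let $D=\bigcup_{i:\,z_i>L}E_i$, a finite union. The bounds (3.4) are too large to be added over these levels. We compare all these levels with $\Gamma$ at once, and add only the errors of the comparison. By monotone convergence, it is enough to work on finite symmetric subsets of $\mathcal F^\delta$.

Condition on the blocks. Let $Y_i$ be independent centered Gaussian processes, independent of $\Gamma$, with covariances $\Delta_i\exp(-\hat d_i(g,g')^2/\Delta_i)$. We take $Y_i=0$ if $\Delta_i=0$. These kernels are positive semidefinite because $\hat d_i$ is Euclidean. The variance of $Y_i(g)-Y_i(g')$ lies between $\min(\hat d_i^2,\Delta_i)$ and $2\min(\hat d_i^2,\Delta_i)$.

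By Dudley's bound and (3.3), the conditional expectation of $\sup Y_i$ is at most $Ca_i^{-1}\hat a_i^{r/2}\Delta_i^{(2-r)/4}$. Hölder's inequality and (3.5) then give
$$\mathbb E\sup Y_i\le Cz_i^{-(2-r)/4}.$$

Replace the signs in $R_n((\mathcal F^\delta)_D)$ by standard normal variables, at the cost of a universal factor. Conditionally on the blocks, the resulting process is Gaussian, and its increments have variance
$$\sum_{z_i>L}\hat d_i^2\le\sum_{z_i>L}\big(d_i^2+\min(\hat d_i^2,\Delta_i)\big)\le\rho^2+\sum_{z_i>L}\min(\hat d_i^2,\Delta_i).$$
They are therefore dominated by the increments of $\Gamma+\sum_{z_i>L}Y_i$, where $\Gamma(f-f')=\Gamma(f)-\Gamma(f')$. The Sudakov–Fernique inequality and the geometric decay of $(z_i)$ give
$$R_n((\mathcal F^\delta)_D)\le C\omega(\delta)+CL^{-(2-r)/4}.$$

*Step 3: conclusion.* The second bound in (3.4) handles the levels with $z_i<1/L$. We obtain, with $C$ independent of $L$ and $\delta$,
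$$R_n(\mathcal F^\delta)\le C\omega(\delta)+CL^{-(2-r)/4}+\frac CL+\sum_{1/L\le z_i\le L}R_n(\mathcal G_{E_i}). \tag{3.6}$$
The last sum has at most $1+4\log_2L$ terms. Its smallest index tends to infinity with $n$, because $z_i\to\infty$ for fixed $i$. By (3.4) and $\kappa_i\to0$, the sum tends to zero. Letting $n\to\infty$, then $L\to\infty$ and $\delta\to0$, proves (D1). ∎

*Proof of Theorem 3.7(b).* Assume (G). For $c$ large, A3 holds with $x_n=c\sqrt{n/\log(en)}$ and $y_n=cn$. The sequence $(\kappa_i)$ is then bounded, so (3.6) holds. It remains to show, for fixed $L$, that $R_n(\mathcal F_{E_i})\to0$ uniformly over the levels with $1/L\le z_i\le L$.

Write $\lambda=\log n$. On such a level $2^i$ is of order $n/\lambda$. Thus, for large $n$ and with constants depending on $L$,
$$q_i\le C\sqrt n/\lambda,\qquad \mathbb P(B\in E_i)\le C\lambda/n,\qquad a_i^2\le C/\lambda,\qquad T\le n\ \text{ on }E_i .$$

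Fix $s,\eta\in(0,1)$. By (2.1), $\mathcal F$ contains a $\rho$-net of radius $\eta/\sqrt\lambda$ and cardinality $e^{o(\lambda)}$. Let $f^*$ be a nearest net point to $f$. The maximal inequality for finitely many Rademacher sums gives
$$R_n(\{f^*\mathbb 1_{E_i}\})\le o(\sqrt\lambda)\,\mathbb E\hat a_i\to0 .$$

Now consider the functions $g=(f-f^*)\mathbb 1_{E_i}$. By Chebyshev's inequality, they satisfy the tail hypothesis of Lemma 3.10 with
$$b=s\sqrt n/\lambda,\qquad \pi=\frac{9\eta^2\lambda}{s^2n}.$$
Take $t=n$ and $k=\lceil s\lambda\rceil$. Then $3en\pi/k\le27e\eta^2/s^3$, and $m\le n^2$ for large $n$. If $\eta$ is small enough in terms of $s$ and $v$, the probability in the lemma is at most
$$2(6en^2)^{2v}(27e\eta^2/s^3)^{s\log n}\le n^{-2}$$
for large $n$. Outside that event, every $g$ satisfies
$$\sum_{j\le n}|g(B_j)|\le b\,\#\{j\le n:B_j\in E_i\}+2q_ik,$$
and the right side has expectation at most $Cs\sqrt n$. On the exceptional event the sum is at most $2q_in$. Hence $\limsup_nR_n(\mathcal F_{E_i})\le Cs$, and $s$ is arbitrary. ∎

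### 3.2. The empirical distribution function

Let $\xi:E\to\mathbb R^d$ be measurable. For a Borel set $O\subset\mathbb R^d$, put $f_O=\mathbb 1_{\{\xi\in O\}}-\mu(\xi\in O)$. Let $\mathcal F$ consist of the $f_O$ for the orthants $O=(-\infty,u]$, $u\in\mathbb Q^d$. By right continuity, nothing changes if $u$ ranges over $\mathbb R^d$. For this class, condition (W) follows from moments of the individual functions.

**Theorem 3.11.** *For every regenerative chain and every $d$, the empirical distribution function satisfies the uniform CLT if $M_p<\infty$ for some $p>3$. For $d=1$ it is enough that $M_3<\infty$. There is an example with $d=1$ in which $M_p<\infty$ for all $p<3$ and the uniform CLT fails.*

*Proof.* The example is in the Appendix. For the positive statements, Theorem 3.7(a) reduces the task to proving (W). We use the recursive splitting behind range trees (Bentley, 1980). A box is a product of intervals of any type.

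*Claim.* Let $\mathfrak m$ be a measure on $\mathbb R^d$ of mass at most $2^J\varepsilon$, where $J\ge0$ is an integer. Put $w=C_d(J+1)^{d-1}$ for a suitable $C_d$. There is a family $\mathcal R$ of at most $2^Jw$ boxes with the following property. Every orthant satisfies $O^-\subset O\subset O^+$, where each of $O^\pm$ is a disjoint union of at most $w$ boxes of $\mathcal R$, and $\mathfrak m(O^+\setminus O^-)\le w\varepsilon$.

For $J=0$, take $\emptyset$ and $\mathbb R^d$. For $d=1$, add the open and closed half-lines ending at the quantiles of levels $\varepsilon,2\varepsilon,\dots$.

In general, let $c$ be a median of the first coordinate. Apply the case $(d,J-1)$ to the restrictions of $\mathfrak m$ to $\{x_1<c\}$ and $\{x_1>c\}$, and intersect the resulting boxes with these half-spaces. Apply the case $(d-1,J)$ to the projection of the restriction of $\mathfrak m$ to $\{x_1\le c\}$, and multiply the resulting boxes by $(-\infty,c]$.

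An orthant with $u_1<c$ is handled by the first family. An orthant with $u_1\ge c$ is cut at $c$ and handled by the other two. So the number of boxes satisfies
$$N_{d,J}\le2N_{d,J-1}+N_{d-1,J}.$$
The number of pieces, and the error divided by $\varepsilon$, both satisfy $w_{d,J}\le w_{d,J-1}+w_{d-1,J}$. The claim follows by induction.

Apply the claim to the law of $\xi$ under $\mu$, with $\varepsilon=2^{-J}$. The inclusions give
$$H\le w\Big(\max_{R\in\mathcal R}|f_R(B)|+2^{-J}\ell(B)\Big).$$
By inclusion–exclusion and Fatou's lemma, $\|f_R(B)\|_p\le2^dM_p$ for every box. Therefore
$$\mathbb P(H>2t)\le C\,2^Jw^{p+1}t^{-p}+\mathbb P\big(\ell(B)>2^Jt/w\big).$$
Since $\alpha<\infty$, we have $\mathbb P(\ell(B)>u)=o(1/u)$.

If $p>3$, take $2^J$ of order $t^{1+\eta}$ with $0<\eta<p-3$. Both terms are then $o(t^{-2})$. If $d=1$ and $p=3$, then $w$ is constant. Taking $2^J$ of order $\eta t$ gives $\limsup_t t^2\mathbb P(H>2t)\le C\eta$ for every $\eta>0$. ∎

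### 3.3. General Harris recurrent case

Let $X$ be positive Harris recurrent on a standard Borel space. There are a set $S$ with $\mu(S)>0$, an integer $m\ge1$, a number $\delta>0$ and a probability $\Phi$ such that $\Pi^m(x,\cdot)\ge\delta\Phi$ on $S$. When $m=1$, the split chain has an atom and all the preceding results apply to it.

For general $m$ we use the standard construction (Asmussen, 2003, Section VII.3). At a visit to $S$, toss a coin with success probability $\delta$. Draw the state $m$ steps later from $\Phi$ on success, and from the residual kernel otherwise. Fill in the intermediate states from their conditional law given the endpoints, and continue from the later endpoint.

A new block starts at each draw from $\Phi$. The blocks are stationary and 1-dependent, their mean length $\alpha$ is finite, and $\mathbb Ef(B)=\alpha\mu(f)$. The blocks with their last $m-1$ states removed are i.i.d. and independent of the starting time of the first block. We define $H$, $T$ and all our conditions from the law of one full block.

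**Theorem 3.12.** *Let $X$ be as above, and let $\mathcal F$ satisfy A1 with a constant envelope. Then the uniform CLT holds if and only if $\mathcal F$ is Donsker for independent copies of $B$. Consequently the criteria for the uniform CLT in Theorems 3.3(a), 3.7, 3.8 and 3.11 remain valid.*

*Proof.* Write $f(B_j)=U_j(f)+V_j(f)$, where $V_j(f)$ is the sum over the last $m-1$ states minus its expectation. The pairs $(U_j,\ell(B_j))$ are i.i.d. So are the $V_j$ of each parity, and these satisfy the CLT in $\ell^\infty(\mathcal F)$ by Lemma 3.2 and Theorem 2.3. Hence $n^{-1/2}\sum_{j\le n}V_j$ is asymptotically tight, and $\max_{k\le n}\|\sum_{j\le k}V_j\|=O_{\mathbb P}(\sqrt n)$. It also follows that $\mathcal F$ is Donsker if and only if $(U_j)$ satisfies the CLT.

If $(U_j)$ satisfies the CLT, then $n^{-1/2}Z_n$ is asymptotically tight. Its marginals converge by the CLT for 1-dependent sequences. The maximal bound (A.2) below holds for the sums of $U_j$ and of $V_j$. So the approximation (A.3) holds, and it gives the uniform CLT.

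Conversely, assume the uniform CLT. Then the sum of the $U_j$ over the blocks completed by time $n$ is $O_{\mathbb P}(\sqrt n)$. The stopping argument in the proof of Proposition 2.1, applied to $(U_j,\ell(B_j))$, gives (A.2) and hence (A.3). So $n^{-1/2}Z_n$ is asymptotically tight, and so is $n^{-1/2}\sum_{j\le n}U_j$. For centered i.i.d. summands this implies finite variances and the CLT. ∎

## Appendix

*Proof of Proposition 2.1.* Let $N_n$ be the number of blocks completed by time $n$, so that $N_n/n\to1/\alpha$ almost surely. Decomposing according to the last visit to $A$ gives
$$\mathbb P_\nu(\tau_A\le n,\ T_{N_n+1}>t)\le\sum_{k\ge0}\mathbb P(\ell(B)>k,\ T>t)=\mathbb E[\ell(B);T>t].$$
This tends to zero as $t\to\infty$. The initial segment of the chain is almost surely finite. Therefore
$$\|S_n-Z_{N_n}\|=O_{\mathbb P}(1). \tag{A.1}$$

We claim that each of the two properties in the proposition implies
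$$\max_{k\le n}\|Z_k\|=O_{\mathbb P}(\sqrt n). \tag{A.2}$$
For a Donsker class this follows from the inequality $\mathbb P(\max_{k\le n}\|Z_k\|>t)\le9\,\mathbb P(\|Z_n\|>t/30)$ of Montgomery-Smith (1993).

Suppose instead that the uniform CLT holds. Let $N'_n=\max\{k:\ell(B_1)+\dots+\ell(B_k)\le n\}$ and $W_n=Z_{N'_n}$. By (A.1), conditioning on a value of $\tau_A$ of positive probability shows that $\|W_n\|=O_{\mathbb P}(\sqrt n)$. Given $\eta\in(0,1)$, choose $c$ with $\mathbb P(\|W_j\|>c\sqrt n)\le\eta$ for all $j\le n$ and all $n$.

Stop at the first $k\le N_n'$ with $\|Z_k\|>2c\sqrt n$. Given the first $k$ blocks, $W_n-Z_k$ has the law of $W_j$ for some $j\le n$. Hence
$$(1-\eta)\,\mathbb P\Big(\max_{k\le N'_n}\|Z_k\|>2c\sqrt n\Big)\le\mathbb P(\|W_n\|>c\sqrt n)\le\eta .$$
Since $N_n'/n\to1/\alpha$, (A.2) follows.

Now apply (A.2) to the blocks whose indices lie within $\delta n$ of $n/\alpha$, and let $\delta\to0$. Together with (A.1), this gives
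$$\|S_n-Z_{\lfloor n/\alpha\rfloor}\|=o_{\mathbb P}(\sqrt n). \tag{A.3}$$
As $\alpha\ge1$, every positive integer is of the form $\lfloor n/\alpha\rfloor$. Both implications follow. ∎

*Proof of Lemma 3.10.* We use an auxiliary sample much larger than the original one, as in Komlós, Pach and Woeginger (1992). Note that $m>n$ and $(m-n)\pi\le k$. By Markov's inequality, a fixed $g$ exceeds $b/3$ in absolute value on at most $2k$ of $B_{n+1},\dots,B_m$, with probability at least $1/2$.

The probability to be bounded is thus at most twice the probability that some $g$ satisfies both
$$\#\{j\le n:|g(B_j)|>b\}\ge k,\qquad \#\{n<j\le m:|g(B_j)|>b/3\}\le2k .$$
By exchangeability we may fix the $m$ blocks and replace $\{1,\dots,n\}$ by a uniformly random subset $\mathcal I$ of size $n$.

Apply Lemma 3.2 to the counting measure of those blocks that lie in $D$, with $\varepsilon=1/(6t\sqrt m)$. It shows that the vectors $(g(B_j))_{j\le m}$ are covered by $(6et\sqrt m)^{2v}$ balls of radius $1/3\le b/3$ in the supremum norm. For a center $c$, let $\mathcal J=\{j:|c_j|>2b/3\}$. Every $g$ in the corresponding ball satisfies
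$$\{j:|g(B_j)|>b\}\subset\mathcal J\subset\{j:|g(B_j)|>b/3\}.$$
So our event implies that, for some center, $|\mathcal J\cap\mathcal I|\ge i$, where $i=\max(k,|\mathcal J|-2k)\ge|\mathcal J|/3$. For a given center this has probability at most
$$\binom{|\mathcal J|}i\Big(\frac nm\Big)^i\le\Big(\frac{3en}m\Big)^i\le\Big(\frac{3en\pi}k\Big)^k .$$
A union bound over the centers ends the proof. ∎

All the counterexamples use the same kind of chain. Draw a random label $\omega$ with a length $\ell(\omega)$ of finite mean. The chain runs through $(\omega,1),\dots,(\omega,\ell(\omega))$ and then draws an independent label. The final states form an atom.

Let $(Y_\theta)$ be symmetric random variables determined by the label, with $|Y_\theta|\le\ell$. Then
$$f_\theta(\omega,i)=Y_\theta(\omega)/\ell(\omega) \tag{A.4}$$
defines centered functions bounded by one, with $f_\theta(B)=Y_\theta$.

*Proof of Theorem 3.3(b).* Put $d_0=1$ and $d_m=2^{m-1}$ for $m\ge1$. The label consists of $(H_0,T_0)$, an independent sign $\zeta$ and, on $D_m$, a uniform index $g\in\{1,\dots,d_m\}$. Its length is $T_0$.

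Let $\theta=(\theta_{m,g})$ range over the arrays of signs with $\theta_{0,1}=1$ and finitely many negative entries. Put $Y_\theta=\zeta H_0\theta_{m,g}$ on $D_m$, and $Y_\theta=0$ when $H_0=0$. With (A.4) we have $(H,T)=(H_0,T_0)$.

Setting $f_\theta$ to zero where $H_0/T_0\le\varepsilon$ changes it by at most $\varepsilon$. The result depends only on the $\theta_{m,g}$ with $2^m\le h(\varepsilon)$. This leaves at most $2^{h(\varepsilon)}$ functions, so A1 holds.

If $\mathbb EH_0^2=\infty$, (G) fails at once. Otherwise, the Gaussian process with the required covariance is
$$\Gamma(\theta)=\sum_m d_m^{-1/2}\|H_0\mathbb 1_{D_m}\|_2\sum_{g\le d_m}\theta_{m,g}\gamma_{m,g},$$
where the $\gamma_{m,g}$ are independent standard normal variables. Choosing finitely many signs optimally gives
$$\mathbb E\sup_\theta\Gamma(\theta)\ge c\sum_{m\ge1}2^{m/2}\|H_0\mathbb 1_{D_m}\|_2=\infty .$$
A tight Gaussian element has an integrable norm, so (G) fails. ∎

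*Proof of Theorem 3.9.* We first describe a construction with parameters $p_k,s_k,\ell_k,J_k$, $k\ge1$, where $\ell_k$ and $J_k$ are integers. They will satisfy
$$\sum_kp_k\le1,\qquad \sum_kp_k\ell_k<\infty,\qquad s_k\le\ell_k,\qquad 0<w_k:=p_ks_k^2\le2^{-k},\qquad J_k\ge4^k .$$
Put $G_k=\lceil k^2/w_k\rceil$ and $\Theta_k=\{0,\dots,J_k\}^{G_k}$.

With probability $p_k$ the label has type $k$. It then has length $\ell_k$ and carries an independent sign $\zeta$ and a uniform pair $(g,j)\in\{1,\dots,G_k\}\times\{1,\dots,J_k\}$. With the remaining probability the label is a dummy. For $\theta\in\Theta_k$, put
$$Y_\theta=\zeta s_k\mathbb 1_{\{\theta_g=j\}}$$
on labels of type $k$, and $Y_\theta=0$ on all others. The class is indexed by the disjoint union of the $\Theta_k$. We have $\mathbb EH^2=\sum_kw_k<\infty$.

The Gaussian process on $\Theta_k$ is $\sum_{g:\theta_g\ne0}\gamma_{g,\theta_g}$, where the $\gamma_{g,j}$ are independent with variance $w_k/(G_kJ_k)$. Its supremum norm has expectation at most
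$$\sqrt{2w_kG_k\log(2J_k)/J_k}\le Ck^{3/2}2^{-k}.$$
So $\Gamma$ is a norm convergent series of finite dimensional Gaussian elements, and (G) holds.

Now take $n=\lceil G_k/p_k\rceil$ blocks. For each $g$, with probability at least $1/8$, exactly one of them has type $k$ and first index $g$, and its sign is positive. For every such $g$, let $\theta_g$ be the second index of that block. Put $\theta_g=0$ for the other $g$. This choice gives
$$\frac{\mathbb E\|Z_n\|}{\sqrt n}\ge\frac{s_kG_k}{8\sqrt{2G_k/p_k}}\ge\frac k{12}.$$
Hence the uniform CLT fails. It remains to choose the parameters. Note that $\log|\Theta_k|\le Ck^3/w_k$ when $J_k=4^k$.

*(c)* Use (A.4) and a dummy of length one. For integers $n_k$ with $n_{k+1}\ge2n_k$, set
$$p_k=\frac1{2n_k},\qquad s_k=x_{n_k},\qquad \ell_k=y_{n_k},\qquad J_k=4^k .$$
By hypothesis, $n_k$ can be chosen so that $w_k\le2^{-k}$, $p_k\ell_k\le2^{-k}$, and $w_kh(s_k/\ell_k)$ is as large as we like. In particular we can ensure $|\Theta_k|\le2^{-k-1}e^{h(s_k/\ell_k)}$.

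The functions with $s_k/\ell_k\le\varepsilon$ lie within $\varepsilon$ of zero. There are at most $e^{h(\varepsilon)}/2$ others. Thus A1 holds. Both tail probabilities in A3 are at most $\sum_{n_k>n}p_k\le1/n$.

*(a) and (b).* We take $s_k$ to be an integer with $|\Theta_k|\le s_k$, we set $\ell_k=2s_k^2$, and the dummy has length two. In place of (A.4) we use sets.

Let $C_0$ consist of the first half of every block. In each half of each block of type $k$, reserve disjoint groups of $s_k$ states, one for each $\theta\in\Theta_k$. Obtain $C_\theta$ from $C_0$ as follows. In blocks with $Y_\theta=s_k$, add the group of $\theta$ in the second half. In blocks with $Y_\theta=-s_k$, remove the group of $\theta$ in the first half.

Then $\mathbb 1_{C_\theta}-1/2$ has block sum $Y_\theta$, so it is centered. The sets $C_\theta\triangle C_0$ are pairwise disjoint, so no two points are shattered.

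For (a), take $w_k=2^{-k}$ and $J_k=\max(4^k,\lceil\Psi(s_k)/s_k^2\rceil)$. For fixed $k$ we have $J_k=s_k^{o(1)}$ as $s_k\to\infty$, so $|\Theta_k|\le s_k$ once $s_k$ is large. Moreover $\mathbb E\Psi(|Y_\theta|)\le p_k\Psi(s_k)/J_k\le1$.

For (b), take $J_k=4^k$ and $w_k=2^{-k}\min(1,s_k^2\psi(s_k))$. By hypothesis, the integer $s_k$ can be chosen with $w_k\log s_k\ge Ck^3$, which gives $|\Theta_k|\le s_k$. Finally,
$$\mathbb P(H>t)\le\sum_{s_k>t}2^{-k}\psi(s_k)\le\psi(t).\qquad∎$$

*The example in Theorem 3.11.* Put $s_k=k^32^k$, $\ell_k=2^ks_k$ and $p_k=k/s_k^2$. Then $\sum_kp_k<1$ and $\sum_kp_k\ell_k<\infty$.

With probability $p_k$, a block has length $\ell_k$ and its values of $\xi$ are obtained as follows. Start from the points $(i-U)/\ell_k$, $1\le i\le\ell_k$, with $U$ uniform on $(0,1)$. Divide them into $2^k$ consecutive groups of size $s_k$ and choose one group uniformly. Replace all its points by one of them, also chosen uniformly. With the remaining probability, the block is a single uniform point.

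The replacement preserves the mean counting measure, so $\xi$ is uniform under $\mu$. For a fixed half-line $O$ and a block of type $k$, we have $|f_O(B)|\le1$ except with conditional probability at most $2^{-k}$. In all cases $|f_O(B)|\le1+s_k$. Hence
$$M_p^p\le1+\sum_kp_k2^{-k}(1+s_k)^p<\infty\qquad\text{for }p<3 .$$
On a block of type $k$, the counting function has a jump of size $s_k$, so $H\ge s_k/2$. Therefore $s_k^2\,\mathbb P(H\ge s_k/2)\ge k$, and (W) fails. ∎
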